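# A Short Convergence Proof for the Gibbs Sampler for Normal Means With a Dirichlet Process Prior

Claude

*Autonomous unpublished manuscript*

Escobar (1994) proved that his Gibbs sampler for normal means with a Dirichlet process prior has the posterior as its stationary distribution and converges to it from every starting value. This article derives that theorem from one observation. When the point masses at the previous state are erased from the formula for one step of the sampler, the numerator that remains is the unnormalized posterior. Each step therefore turns a fixed fraction of any distribution into the posterior, and later steps preserve that fraction. The proof needs no ergodic theorem, coupling, or auxiliary distribution. It gives a geometric bound in total variation that is uniform in the starting value, and it covers any bounded likelihood for which the posterior exists.

KEY WORDS: Gibbs sampler; Minorization; Mixtures of Dirichlet processes; Polya urn; Uniform ergodicity.

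## 1. INTRODUCTION

Suppose that a distribution $G$ is drawn from a Dirichlet process (Ferguson 1973), that the means $X_1,\ldots,X_n$ are drawn independently from $G$, and that we observe $Y_1,\ldots,Y_n$, where $Y_i$ is $X_i$ plus an independent standard normal error. Escobar (1994) estimated the means with a Markov chain that redraws them one at a time. His main theorem, theorem 2 of that article, says that the posterior is stationary for the chain and is its limiting distribution for all initial values. The objective of this article is a simpler proof of that theorem.

The chain is awkward because each update mixes a fixed distribution with point masses whose locations change. Escobar dealt with this by proving that the iterates of the transition operator are equicontinuous and then applying an ergodic theorem of Feller (1971). Escobar and West (1995) treated a related sampler through the theory of irreducible chains (see Tierney 1994).

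The closest earlier work is that of Petrone, Roberts, and Rosenthal (1998), who proved that samplers of this type are uniformly ergodic and gave a quantitative rate. Uniform ergodicity is thus not new. The standard short route to it goes back to Doeblin (1938). One bounds the transition probability below by a multiple of some fixed distribution, and then uses a coupling or a contraction to compare two copies of the chain (see Roberts and Rosenthal 2004).

The proof given here also rests on a lower bound, but the bound is a multiple of the posterior itself, and this makes the comparison of two chains unnecessary. Bounds by the target distribution are familiar in other settings. They underlie the separation distance of Aldous and Diaconis (1987) and the analysis of the independence sampler by Mengersen and Tweedie (1996); see also Forré (2026, sec. 1.3). The induction that iterates such a bound is standard, as is the use of exchangeability to obtain the conditional distributions. The point of this article is that, for Escobar's chain, the bound can be read directly from the definitions.

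Section 2 defines the sampler and states the theorem. Section 3 compares the proof with the original one and with the standard minorization argument. Section 4 covers nonnormal errors and random prior parameters, and Section 5 concludes. The proofs are in the Appendix.

## 2. THE SAMPLER

Fix the data and the parameters of the Dirichlet process, which are a constant $A_0>0$ and an arbitrary probability measure $G_0$ on the real line. Let $\phi$ be the standard normal density and $\delta_t$ the unit mass at $t$, and write

$$\alpha=A_0G_0,\qquad f_i(t)=\phi(Y_i-t),\qquad A(Y_i)=\int f_i\,d\alpha .$$

Then $A(Y_i)>0$ and $f_i\le c$, where $c=1/\sqrt{2\pi}$.

The only result quoted in the proofs is the urn description of the prior (Blackwell and MacQueen 1973): $X_1$ has distribution $G_0$, and given $X_1,\ldots,X_{i-1}$, the mean $X_i$ has distribution $(\alpha+\sum_{j<i}\delta_{X_j})/(A_0+i-1)$. Multiplying the prior by the likelihood shows that the posterior $\pi=F(\mathbf X\mid\mathbf Y)$ satisfies

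$$Z\,\pi(d\mathbf z)=\prod_{i=1}^n f_i(z_i)\Big[\alpha+\sum_{j<i}\delta_{z_j}\Big](dz_i), \tag{1}$$

where $Z$, the total mass of the right side, is positive and finite. Such products denote iterated integrals, with the last factor integrated first.

From a current vector $\mathbf x$, the sampler updates coordinate $i$ by drawing from

$$q_i(\mathbf x,dt)=\frac{f_i(t)\big[\alpha+\sum_{j\ne i}\delta_{x_j}\big](dt)}{D_i(\mathbf x)},\qquad D_i(\mathbf x)=A(Y_i)+\sum_{j\ne i}f_i(x_j). \tag{2}$$

Neither $q_i$ nor $D_i$ depends on $x_i$, and for every $\mathbf x$,

$$0<D_i(\mathbf x)\le B_i,\qquad\text{where } B_i=A(Y_i)+(n-1)c. \tag{3}$$

The first theorem is due to Escobar. It is proved again in Appendix A.1 so that nothing from his article is assumed.

*Theorem 1.* Under $\pi$, the conditional distribution of the $i$th coordinate given the others is $q_i$.

One step of the chain updates coordinates $1,\ldots,n$ in turn, always using the latest values. Let $\mathbf X^{(m)}$ be the state after $m$ steps, let $K^m(\mathbf x,\cdot)$ be its distribution when the chain starts at $\mathbf x$, and put $K=K^1$. Define

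$$\varepsilon=\frac{Z}{B_1\cdots B_n}.$$

The next theorem, proved in Appendix A.2, contains Escobar's theorem 2.

*Theorem 2.* The posterior $\pi$ is the unique stationary distribution of the chain. Moreover, $0<\varepsilon\le1$, and for every $\mathbf x\in\mathbb R^n$, every Borel set $\Gamma$, and every $m\ge1$,

$$K^m(\mathbf x,\Gamma)\ge\big[1-(1-\varepsilon)^m\big]\,\pi(\Gamma) \tag{4}$$

and

$$\big|K^m(\mathbf x,\Gamma)-\pi(\Gamma)\big|\le(1-\varepsilon)^m. \tag{5}$$

In particular, $\mathbf X^{(m)}$ converges in distribution to $\pi$ from every initial value.

Note that the initial values need not lie in the support of $G_0$. The usual choice $x_i=Y_i$ is therefore always covered.

## 3. COMPARISON WITH OTHER PROOFS

### 3.1 The Steps Required

The original proof establishes stationarity, positivity on open intervals, and equicontinuity, and then calls on Feller's theorem. The equicontinuity estimate is the longest part and is written out for $n=2$. Here everything after stationarity is replaced, for general $n$, by one comparison of formulas and a one-line induction.

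The standard minorization argument is a more demanding benchmark. (Only the abstract and opening of Petrone et al. 1998 were available to me. The comparison is therefore with the argument as set out here, and I make no claim about which lower bound they used.) By (3), update $i$ makes a new draw from $h_i(dt)=f_i(t)\alpha(dt)/A(Y_i)$ with probability at least $A(Y_i)/B_i$. Hence

$$K(\mathbf x,\cdot)\ge\varepsilon_0\,\nu,\qquad \nu=h_1\times\cdots\times h_n,\qquad \varepsilon_0=\prod_{i=1}^n\frac{A(Y_i)}{B_i}. \tag{6}$$

In general $\nu$ is not the posterior and is not preserved by the chain, so a second stage is needed. One splits $K$ into $\varepsilon_0\nu$ and a residual kernel. One then either couples the chain with a stationary copy and applies the coupling inequality, or shows that $K$ contracts differences of distributions in total variation.

Inequality (6) discards all of the point masses. The present proof discards only those at the previous state and keeps those created during the current step. This takes no more work, and the point masses that are kept are exactly those in (1). The distribution $\nu$, the residual kernel, and the coupling or contraction all drop out. Because the standard argument is already short, the saving lies more in these constructions than in the number of lines. The conclusion is also stronger, since (4) implies (5) and in addition bounds the relative shortfall on every event, however small its posterior probability.

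### 3.2 The Constants

The simplification also improves the constant. The following result, which is not needed for Theorem 2, is proved in Appendix A.3.

*Theorem 3.* For all data, $\varepsilon\ge\varepsilon_0$ and $\varepsilon_0\le[A_0/(A_0+n-1)]^n$. If $|Y_i|\le R$ for all $i$ and $p=G_0([-R,R])>0$, then

$$\varepsilon\ge \frac{pA_0e^{-A_0}}{n}\,e^{-(1+2R^2)n}.$$

Thus for a fixed prior, a fixed such $R$, and a fixed accuracy, (5) calls for $e^{O(n)}$ steps, whereas the bound from (6) calls for at least $e^{n\log n-O(n)}$. Neither number is a practical guide to run length when $n$ is large.

## 4. EXTENSIONS

Escobar (1994, sec. 5) also stated his theorem for a likelihood $\lambda(Y_i\mid X_i,\theta_i)$ that is bounded in $X_i$. To cover this case, put $f_i(t)=\lambda(Y_i\mid t,\theta_i)$ and let $c$ be a common bound for these measurable functions. Assume that $Z>0$, so that (1) defines a posterior. Then every $A(Y_i)$ is positive. Indeed, $X_i$ has prior distribution $G_0$, so $A(Y_i)=0$ would make the likelihood vanish almost surely under the prior, giving $Z=0$. Hence (3) holds, and the proofs of Theorems 1 and 2 apply without change. The likelihood need not be continuous or strictly positive, and the $X_i$ may be vectors.

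The parameters $(A_0,G_0)$ may also have a prior on a finite set, as in Escobar's section 3. Suppose that the pair is drawn from its posterior and the chain is then run with that pair. Averaging (4) and (5) over the pair shows that they hold for the overall posterior of $\mathbf X$, with $\varepsilon$ replaced by the smallest of its finitely many values.

## 5. CONCLUSION

The posterior and one step of the sampler are built by the same urn, except that the sampler's urn also holds values left from the previous step and is normalized after each draw. When the likelihood is bounded, the normalizing constants are bounded. Every step then contains a fixed multiple of the posterior, and convergence from all starting values follows by adding up these multiples.

## APPENDIX: PROOFS

For finite measures, $\mu\ge\mu'$ means that $\mu(\Gamma)\ge\mu'(\Gamma)$ for all Borel sets $\Gamma$, and $\mu K$ denotes $\int\mu(d\mathbf x)K(\mathbf x,\cdot)$.

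### A.1 Proof of Theorem 1

The means are independent and identically distributed given $G$, so their prior is exchangeable. Formula (1) therefore holds with the indices listed in any order. List $i$ last. Then $z_i$ occurs only in the last factor, and by (2) that factor is $D_i(\mathbf z)\,q_i(\mathbf z,dz_i)$. Because $D_i$ does not involve $z_i$,

$$\pi(d\mathbf z)=\rho(d\mathbf z_{-i})\,q_i(\mathbf z,dz_i)$$

for some measure $\rho$ on the other coordinates $\mathbf z_{-i}$. Since $q_i$ has mass 1, $\rho$ is their marginal distribution, and $q_i$ is the conditional distribution. ∎

### A.2 Proof of Theorem 2

*Part A.* $\pi K=\pi$.

*Proof of A.* By Theorem 1, each update redraws one coordinate from its conditional distribution under $\pi$ and leaves the others fixed. Each update therefore preserves $\pi$, and so do the $n$ updates in succession.

*Part B.* $K(\mathbf x,\cdot)\ge\varepsilon\pi$ for every $\mathbf x$.

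*Proof of B.* In a step from $\mathbf x$ to $\mathbf z$, update $i$ sees the new values $z_j$ for $j<i$ and the old values $x_j$ for $j>i$. Erase the point masses at the old values and apply (3):

$$
\begin{aligned}
K(\mathbf x,d\mathbf z)
&=\prod_{i=1}^n\frac{f_i(z_i)\big[\alpha+\sum_{j<i}\delta_{z_j}+\sum_{j>i}\delta_{x_j}\big](dz_i)}{D_i(z_1,\ldots,z_{i-1},x_i,\ldots,x_n)}\\
&\ge\prod_{i=1}^n\frac{f_i(z_i)\big[\alpha+\sum_{j<i}\delta_{z_j}\big](dz_i)}{B_i}
\;=\;\varepsilon\,\pi(d\mathbf z).
\end{aligned}
$$

The inequality holds because each factor has been replaced by a smaller nonnegative measure, and the last equality is (1). Comparing total masses gives $\varepsilon\le1$, and $\varepsilon>0$ because $Z>0$.

*Completion of the proof.* Suppose that $K^m(\mathbf x,\cdot)\ge(1-r)\pi$, as is true for $m=0$ with $r=1$. The difference $\eta$ of the two sides is a nonnegative measure of mass $r$, so Parts A and B give

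$$K^{m+1}(\mathbf x,\cdot)=(1-r)\pi+\eta K\ \ge\ (1-r)\pi+r\varepsilon\pi=\big[1-r(1-\varepsilon)\big]\pi .$$

This proves (4) by induction. Hence $\pi(\Gamma)-K^m(\mathbf x,\Gamma)\le(1-\varepsilon)^m$, and the same inequality for the complement of $\Gamma$ gives (5). Finally, if $\mu$ is any stationary distribution, then $\mu=\mu K^m\to\pi$ by (5), so $\mu=\pi$. ∎

### A.3 Proof of Theorem 3

Erasing all point masses in (1) gives $Z\ge\prod_iA(Y_i)$, so $\varepsilon\ge\varepsilon_0$. Since $A(Y_i)\le cA_0$, we have

$$\frac{A(Y_i)}{B_i}\le \frac{A_0}{A_0+n-1}\qquad\text{and}\qquad B_i\le c(A_0+n-1).$$

The first of these gives the upper bound on $\varepsilon_0$.

For the lower bound on $\varepsilon$, keep $\alpha$ in the first factor of (1) and only the point masses in the others. All coordinates are then equal, and factor $i$ contributes $(i-1)f_i(z_1)$ for $i\ge2$. Because $f_i\ge ce^{-2R^2}$ on $[-R,R]$,

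$$Z\ge(n-1)!\int\prod_{i=1}^nf_i\,d\alpha\ \ge\ (n-1)!\,pA_0\,c^ne^{-2R^2n}.$$

Divide by $B_1\cdots B_n\le c^n(A_0+n-1)^n\le c^nn^ne^{A_0}$ and use $n!\ge(n/e)^n$. ∎
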